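# Unlabeled data: When the density is only bounded below, ruling out is nearly optimal

Claude

*Autonomous unpublished manuscript*

*When you have eliminated the impossible, whatever remains, however improbable, must be the truth* - Arthur Conan Doyle

**Abstract.** Under the cluster assumption, an unlabeled point rules out every hypothesis whose empty gap contains it. We ask whether a learner can get more than this from an i.i.d. sample. We allow any countable class of hypotheses, and we assume of the marginal density only that it vanishes on the gap and exceeds an inverse polylogarithmic floor elsewhere. Then, up to logarithmic factors, detecting a gap takes as many points as hitting all candidate gaps. For noise-free labels, choosing any hypothesis that the data have not ruled out is locally minimax optimal, again up to logarithmic factors. For two clusters with a Lipschitz boundary in dimension $d\ge2$, and densities bounded below by a constant, the critical margin with $m$ unlabeled points is $m^{-1/d}$ up to logarithms. The lower bounds use densities that need not be smooth or uniformly bounded above. Their main ingredient is a new decomposition theorem for random sets.

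## 1 Introduction

Singh, Nowak and Zhu [1] explain the value of unlabeled data by *discernibility*. If $m$ unlabeled points resolve the gap between clusters, a semi-supervised learner can imitate a clairvoyant one. Their learner succeeds once the margin exceeds roughly the spacing $m^{-1/d}$ between sample points. Their lower bounds concern supervised learners, so they leave open whether another use of the unlabeled data could succeed with a smaller margin.

The same question arises for any class of boundaries. Balcan and Blum [2] analyze the basic method: discard the hypotheses that the unlabeled sample contradicts, and fit the labels with one that remains. We call this method the *filter*. It appears wasteful. A gap that cannot be told apart from accidental empty regions may still affect counts, pairwise distances or graph spectra.

We show that when the density is only bounded below, all of this further evidence can be concealed at once. There are three results.

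1) **Detecting a gap** - For any countable family of gaps, and an inverse polylogarithmic floor on the density, the sample size needed to detect a gap is, up to logarithms, the sample size needed to hit every gap (Theorem 1).

2) **Learning** - Suppose labels are noise-free, and some learner has error $\epsilon\ge1/n$, from $n$ labeled and $m\ge n$ unlabeled points, throughout a neighborhood of a marginal $\mu$. Then at $\mu$ the filter has error $O(\epsilon\log(1/\epsilon))$ from polylogarithmically more data. The neighborhood is formed by cutting one gap out of $\mu$ and changing the remaining density, subject to such a floor (Theorem 3).

3) **Lipschitz boundaries** - For two clusters in dimension $d\geq2$, with a constant floor and no other condition on the density, the threshold $m^{-1/d}$ holds for all learners, up to logarithms (Theorem 4).

Earlier analyses mostly give upper bounds for semi-supervised learners and lower bounds for supervised ones [3, 4, 5], or compare with a learner that knows the marginal [6, 7]. Lower bounds involving both sample sizes are known for particular models, such as Gaussian mixtures [8]. The closest general results we know come from other areas. Goldreich and Ron [9] make distribution-free sample-based testers one-sided, at a nearly quadratic cost. Blanc and Valiant [10] simulate adaptive adversaries by oblivious ones, at a polynomial cost. Such losses would change the exponent of the critical margin. Moreover, our hard distributions must keep their floor right up to the edge of the hidden gap, so that a clairvoyant learner can still see it.

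Our moment matching step follows Wu and Yang [11], whose bounds were applied to property testing in [12]. Our directed entropy inequality is an analogue of the directed Poincaré inequality of Fei and Ferreira Pinto [13], and it uses their idea of a heat flow that moves only upward.

## 2 Model distributions

A *hypothesis* is a measurable map $c:\mathcal X\to\{0,1,*\}$, that is, a partial concept [14]. Its *gap* is $G_c=c^{-1}(*)$, and we say that $c$ is *defined* at the points outside $G_c$. Let $\mathcal C$ be a countable class of hypotheses. The gap may be a band around a decision boundary, the complement of a manifold, or the set where two views disagree.

A *problem* is a pair $(c,P)$ with $c\in\mathcal C$ and $P(G_c)=0$. The learner receives $n$ labeled points $(X,c(X))$ and $m$ unlabeled points, all drawn independently from $P$. The error of its output $\hat f$ is $P(\hat f\ne c)$.

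For a probability measure $\mu$ and a floor $b\in(0,1)$, define
$$\mathcal P_b(\mu)=\Big\{(c,P):\ c\in\mathcal C,\ P\ll\mu,\ \ \frac{dP}{d\mu}=0\text{ on }G_c,\ \ \frac{dP}{d\mu}\ge b\text{ off }G_c\Big\}.$$
In this class $P$ determines $G_c$ up to a $\mu$-null set. Thus a learner who knows the marginal knows the gap. All our lower bounds allow the learner to know $\mu$.

## 3 Discerning a gap

Let $M^*$ be the least integer such that $M^*$ independent points from $\mu$ hit every gap $G_c$, $c\in\mathcal C$, with probability at least $1/2$. Consider testing
$$H_0:\ dP/d\mu\ge b\text{ everywhere}\qquad\text{against}\qquad H_1:\ (c,P)\in\mathcal P_b(\mu)\text{ for some }c.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $C\le M^*<\infty$ and $b\le1/(C\log^2M^*)$. With $m\ge CM^*/b$ unlabeled points, the test that looks for an empty gap has both error probabilities at most $1/4$. With $m\le M^*/(C\log M^*)$ points, no test does.*

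At the largest permitted $b$, the two bounds differ by a factor $O(\log^3M^*)$. Some freedom in the density is necessary. Suppose $\mu$ is uniform on $4N$ points, and the gaps are the $N$-element subsets of the first $2N$. Then $M^*$ is of order $N$. But if $P$ were known to be uniform off the gap, counting a bounded number of points would detect it.

All our lower bounds come from one construction. We draw a sample first, and only afterwards choose a gap that it happens to miss. Let $\Theta$ be a finite set indexing gaps $G_\theta$. A rule $\sigma(\theta\mid O)$ for drawing $\theta$ given a finite multiset $O$ is *monotone* if
$$\sigma(\theta\mid O)=0\ \text{ when $O$ hits }G_\theta,\qquad \sigma(\theta\mid O+x)\ge\sigma(\theta\mid O)\ \text{ for }x\notin G_\theta .$$
The next lemma says that this reversed procedure can be imitated by ordinary i.i.d. sampling.

**Lemma 1.** *Let $k$ exceed an absolute constant, and put $L=\lceil100\log k\rceil$ and $M=128kL$. There is a randomized way of drawing $X_1,\dots,X_k$ from a multiset $O$, depending only on $k$, with the following properties.*

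*(i) If $O$ is nonempty, each $X_j$ is uniformly distributed on $O$.*

*(ii) Let $\mathcal X$ be finite and let $O$ be a Poisson process with intensity $M\mu$. Given $O$, draw $\theta$ by a monotone rule, and independently draw $X_1,\dots,X_k$. Then there is a random pair $(\theta',P)$ such that, with probability at least $1-1/k$,*
$$P\ll\mu,\qquad P(G_{\theta'})=0,\qquad P\ge\frac{\mu}{48L^2}\ \text{ off }G_{\theta'}.\tag{1}$$
*Moreover, if $X_1',\dots,X_k'$ are i.i.d. from $P$ given $(\theta',P)$, then the laws of $(\theta,X_1,\dots,X_k)$ and $(\theta',X'_1,\dots,X'_k)$ are within $1/k$ in total variation.*

To use the lemma on a general space, we take a finite partition that refines the gaps and treat its cells as points. A distribution on cells is lifted to $\mathcal X$ by spreading each cell's mass according to $\mu$.

The lemma rests on a fact about random sets. Call a random subset $O$ of a finite set *$p$-tolerant* if $\Pr(x\in O\mid O\setminus\{x\})\ge p$ for every $x$. In percolation theory this is called insertion tolerance. Let $\Pi_p$ denote the random set that contains each element independently with probability $p$. The *$s$-thinning* of a set keeps each of its elements independently with probability $s$.

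**Theorem 2.** *Let $O$ be a $p$-tolerant subset of an $N$-element set, where $0<p<1$, and let $L\ge2$. Let $Q'$ be the law of the $\frac12$-thinning of $O$. There is a random set $A$, independent of $\Pi_{p/(2L^2)}$, such that*
$$\mathrm{KL}\big(Q'\,\big\|\,\mathrm{law}(A\cup\Pi_{p/(2L^2)})\big)\le Np\,2^{-L/8}.$$

It is elementary that a tolerant set can be coupled to contain $\Pi_p$, but the rest of the set then depends on $\Pi_p$. Theorem 2 removes this dependence. That is essential here, because a marginal distribution must be fixed before its sample is drawn.

## 4 The value of unlabeled data

Fix a problem $(c_0,\mu)$. Call $c\in\mathcal C$ *consistent* if it gives every labeled point its label and is defined at every unlabeled point. Define
$$\mathcal E(n,m)=\mathbb E\ \sup_{c\text{ consistent}}\ \frac{\#\{\text{unlabeled points at which }c\ne c_0\}}{m}.$$
This is the transductive error of the filter under the worst way of breaking ties. To predict at a new point $x$, add $x$ to the unlabeled sample and use the first consistent hypothesis in a fixed enumeration. By exchangeability, this has expected error at most $\mathcal E(n,m+1)$.

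**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every countable class $\mathcal C$ and every problem $(c_0,\mu)$. Let $m\ge n\ge2$ and $1/n\le\epsilon\le1/2$, and put $\ell=\lceil\log_2(1/\epsilon)\rceil$ and $b=1/(C\log^2m)$. Suppose that some learner, using $n$ labeled and $m$ unlabeled points, has expected error at most $\epsilon$ on every problem in $\mathcal P_b(\mu)$. Then*
$$\mathcal E(n^*,m^*)\le30\,\epsilon\ell\qquad\text{for all }\ n^*\ge2n\ell^2,\quad m^*\ge C\ell\,m\log m .$$

The competing learner may be tailored to $\mu$, whereas the filter uses no knowledge of $\mu$. None of the losses depends on the dimension, the margin or the complexity of $\mathcal C$.

The theorem is also a general method for proving lower bounds. If a badly wrong hypothesis is likely to survive a sample from $\mu$, then every learner with somewhat less data fails somewhere in $\mathcal P_b(\mu)$.

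## 5 Clusters with Lipschitz boundaries

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and write $x=(x',x_d)$. For $0<\gamma\le1/8$, let $\mathcal P(\gamma)$ consist of the following distributions.

- The gap is $\{g(x')<x_d<g(x')+\gamma\}$ for a 1-Lipschitz $g:[0,1]^{d-1}\to[1/4,3/4]$.
- The marginal density is zero on the gap and at least $1/2$ elsewhere.
- The label is $Y=f(X)\in\{0,1\}$, where $f$ is constant on each side of the gap.

Let $R(n,m,\gamma)$ be the minimax value of $\mathbb E\int(\hat f-f)^2dP$ over this class.

**Theorem 4.** *There are constants $n_0,C_d,\kappa_d>0$, depending only on $d$, such that the following bounds hold for $m\ge n\ge n_0$.*

| Margin | Minimax risk |
|---|---|
| $\gamma\ge C_d(\log m/m)^{1/d}$ | $R\le1/m+2e^{-n/16}$ |
| $\gamma\le m^{-1/d}(\log m)^{-4}$ | $R\ge\kappa_d\,n^{-1/d}$ |

The first row follows from the connectivity argument of [1]. The second is the new statement. It shows that the supervised barrier $n^{-1/d}$ of [1] applies on $\mathcal P(\gamma)$ to every semi-supervised learner.

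## 6 Concluding remarks

When the density is only bounded below, discernibility reduces, up to logarithms, to a geometric question: does a random sample leave a false gap empty? In the local minimax sense of Theorem 3, any polynomial improvement on the filter must come from further assumptions on the density.

The class in [1] does make further assumptions, namely smoothness and an upper bound, and our lower bounds do not apply to that smaller class. Theorems 1 and 3 need an inverse polylogarithmic floor, and Theorem 3 needs noise-free labels. We have not optimized the logarithms, and we make no claim about computation.

## 7 Proofs

### 7.1 Proof of Theorem 2

Sums over $(O,x)$ run over $x\notin O$, and $O+x$ means $O\cup\{x\}$. A law is $a$-tolerant exactly when its density with respect to the law of $\Pi_a$ is increasing under inclusion. Call a law *$q$-admissible* if it is the law of $A\cup\Pi_q$, where $A$ is independent of $\Pi_q$ and is $a$-tolerant with $a=Lq/(1-q)$.

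We show that thinning rapidly reduces the divergence from the admissible laws. There are three steps.

**1. Effect of thinning.** The $s$-thinning of a $p$-tolerant set is $sp$-tolerant. The $s$-thinning of $A\cup\Pi_q$ has the law of $A'\cup\Pi_{sq}$, where $A'$ is the thinning of $A$ with parameter $s(1-q)/(1-sq)$. Hence thinning takes $q$-admissible laws to $sq$-admissible laws. A tolerant set equals the whole ground set with positive probability, so its thinnings with $0<s<1$ have full support.

For laws $Q,F$ of full support, put
$$g=Q/F,\qquad u=u(O,x)=\frac{g(O+x)}{g(O)},\qquad\phi(u)=u\log u-u+1.$$
Thin both laws with $s=e^{-t}$. Mass then flows from $O+x$ to $O$ at rate one, and differentiation gives
$$-\frac d{dt}\mathrm{KL}(Q\|F)=I(Q\|F):=\sum_{O,x}Q(O+x)\frac{\phi(u)}u=\sum_{O,x}Q(O)\frac{F(O+x)}{F(O)}\phi(u).\tag{2}$$

**2. Improving an approximation.** Let $Q$ be $p$-tolerant with $p=L^2q$. Let $F$ be $q$-admissible, with $A\sim\pi$, and suppose that $Q$ and $\pi$ have full support. We claim that some $q$-admissible $\hat F$ satisfies
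$$\mathrm{KL}(Q\|\hat F)\le\frac5L\,I(Q\|F).\tag{3}$$

We take one step of the EM algorithm and then restore tolerance. Let $K(A,\cdot)$ be the law of $A\cup\Pi_q$ for fixed $A$. The joint law $\pi(A)K(A,O)g(O)$ has $O$-marginal $Q$. Its $A$-marginal is $\pi'=\pi\bar g$, where $\bar g(A)=\mathbb E\,g(A\cup\Pi_q)$.

Write $\operatorname{Ent}Z=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$. For any $a$-tolerant $\hat\pi$, data processing and the chain rule give
$$\mathrm{KL}(Q\|\hat\pi K)\le\mathrm{KL}(\pi'\|\hat\pi)+\sum_A\pi(A)\operatorname{Ent}g(A\cup\Pi_q).\tag{4}$$

The entropy of a positive function of independent variables is at most the sum of its expected entropies in the separate variables [15, Chapter 4]. Also, $\operatorname{Ent}Z\le z\,\mathbb E\phi(Z/z)$ for every $z>0$. In coordinate $x$, take $z$ to be the value of the function when $x$ is absent. The last term of (4) is then at most
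$$\frac q{1-q}\sum_{O,x}Q(O)\phi(u)\le\frac1L\,I(Q\|F).$$
The inequality follows from (2), since $F$ inherits $a$-tolerance from $A$, so that $F(O+x)/F(O)\ge a$.

For the first term of (4) we use Proposition 1, given below. The function $\psi(r)=(1-r)_+\log(1/r)$ is convex and nonincreasing. Let $h$ be the density of $\pi'$ with respect to the law of $\Pi_a$. Since $\pi$ is $a$-tolerant,
$$\frac{h(A+x)}{h(A)}\ge\frac{\bar g(A+x)}{\bar g(A)}=\mathbb E\Big[\frac{g(O\cup\{x\})}{g(O)}\,\Big|\,A\Big],$$
where the expectation is under the joint law above. The ratio inside equals $1$ if $x\in O$, and $\psi(1)=0$. By Proposition 1 and Jensen's inequality, we can therefore choose $\hat\pi$ with
$$\mathrm{KL}(\pi'\|\hat\pi)\le2a\sum_{O,x}Q(O)\psi(u).$$

For $u=e^{-y}\le1$ we have $\psi(u)\le y^2\le2(e^y-1-y)=2\phi(u)/u$. Tolerance gives $Q(O)\le\frac{1-p}pQ(O+x)$. So the last display is at most
$$\frac{4a(1-p)}p\,I(Q\|F)\le\frac4L\,I(Q\|F).$$
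This proves (3).

**3. Iteration.** Put $q=p/L^2$, and let $Q_t$ be the law of the $e^{-t}$-thinning of $O$. Let $D(t)$ be the infimum of $\mathrm{KL}(Q_t\|F)$ over $e^{-t}q$-admissible $F$. By Step 1 and data processing, $D$ is nonincreasing.

Since $p\ge a$, we may take $A\sim Q_0$. This gives $F\ge(1-q)^NQ_0$, and so $D(0)\le2Nq$.

Now start from any admissible law at time $t$, thin it until time $t+\tau$, and integrate (2). By (3), the integrand is always at least $(L/5)D(t+\tau)$. Hence
$$D(t)\ge(1+\tau L/5)\,D(t+\tau).$$
Thus $D$ at least halves in each interval of length $5/L$, and $D(\log2)\le4Nq\,2^{-L/8}\le Np\,2^{-L/8}$. ∎

**Proposition 1. (Directed entropy inequality).** *Let $\nu$ be the law of $\Pi_a$, where $0<a<1$, and let $\pi'=h\nu$ be a law of full support. There is an $a$-tolerant law $\hat\pi$ with*
$$\mathrm{KL}(\pi'\|\hat\pi)\le2a\sum_{A,x}\pi'(A)\,\psi\Big(\frac{h(A+x)}{h(A)}\Big).$$

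*Proof.* Call a family $B$ of sets *convex* if $A_1\subset A_2\subset A_3$ and $A_1,A_3\in B$ imply $A_2\in B$. Its *edges* are the pairs $(A,A+x)$ with both members in $B$. Put $\Psi(\alpha,\beta)=(\alpha-\beta)_+\log(\alpha/\beta)$, with $\Psi(0,\beta)=0$, and with $\Psi(\alpha,0)=\infty$ for $\alpha>0$. For $h\ge0$ on $B$, define
$$D_B(h)=\min_{k\ge0\text{ increasing}}\ \sum_B\nu\Big(h\log\frac hk-h+k\Big),\qquad J_B(h)=\sum_{\text{edges}}a\nu(A)\,\Psi\big(h(A),h(A+x)\big).$$
We prove that $D_B\le2J_B$ for every convex $B$. For the whole cube this is the proposition, since optimizing the scale of $k$ gives $\sum\nu k=\sum\nu h$.

Suppose the inequality fails, and take a smallest $B$ for which it does. Both functionals are homogeneous of degree one. The functional $J_B$ is lower semicontinuous. The functional $D_B$ is upper semicontinuous, being an infimum of continuous functions over strictly positive $k$. So $D_B-2J_B$ attains a positive maximum on $\{\sum_B\nu h=1\}$. Fix a maximizer $h$. We have $J_B(h)>0$, since otherwise $h$ is increasing and $D_B(h)=0$.

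*The function $h$ is positive.* Since $J_B(h)<\infty$, the support $B'$ of $h$ is closed upward in $B$, and hence convex. If $B'\ne B$, then extending $k$ by zero gives $D_B\le D_{B'}\le2J_{B'}\le2J_B$, a contradiction.

*The minimizing $k$ is constant.* Otherwise split $B$ into the set $B_1$ where $k$ is least and its complement $B_2$. Both are convex. The order constraints between them are slack and the objective is convex, so $k$ is also optimal on each part. Then $D_B=D_{B_1}+D_{B_2}\le2J_B$, again a contradiction.

Write $k\equiv z$. First-order optimality gives $\sum\nu k'(h/z-1)\le0$ for every increasing $k'\ge0$. Combine this with the inequality
$$\alpha\log(\alpha/\beta)-\alpha+\beta\ge\alpha\log w-\beta(w-1),$$
taken at $w=h/z$. We obtain, for all $h'\ge0$,
$$D_B(h')\ge\sum_B\nu h'\log(h/z),\quad\text{with equality at }h'=h.\tag{5}$$

Now perturb $h$ to $h_\tau$ by moving mass $\tau a\nu(A)(h(A)-h(A+x))_+$ of the measure $h\nu$ up each edge. If the edge carries values $\alpha,\beta$, this lowers $\alpha$ at rate $a(\alpha-\beta)_+$ and raises $\beta$ at rate $(1-a)(\alpha-\beta)_+$. By (5),
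$$D_B(h_\tau)\ge D_B(h)-\tau J_B(h).$$
It remains to show that
$$J_B(h_\tau)\le(1-\tau)J_B(h)+o(\tau),\tag{6}$$
for then $D_B-2J_B$ increases, contrary to the choice of $h$.

On the open quadrant, $\Psi$ is convex and continuously differentiable. Its partial derivatives depend only on $\alpha/\beta$. The first, $\Psi_1$, is nonnegative and nondecreasing in this ratio. The second, $\Psi_2$, is nonpositive and nonincreasing.

The flow on an edge with $\alpha>\beta$ reduces $\alpha-\beta$ at relative rate one, and it also reduces $\log(\alpha/\beta)$. So the effects of the edges on their own terms contribute at most $-J_B(h)$ to the derivative.

All remaining effects occur within squares $A,\ A+x,\ A+y,\ A+x+y$. Let the values there be $\alpha,\beta,\alpha',\beta'$, in this order. If the square lies in $B$, the effect of its two $y$-flows on its two $x$-terms is $a^2\nu(A)$ times
$$(\alpha-\alpha')_+\big[\Psi_1(\alpha',\beta')-\Psi_1(\alpha,\beta)\big]+(\beta-\beta')_+\big[\Psi_2(\alpha',\beta')-\Psi_2(\alpha,\beta)\big].$$
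This is nonpositive in each case.

- If both positive parts are nonzero, use the monotonicity of the gradient of the convex function $\Psi$.
- If only the first is nonzero, then $\alpha'/\beta'<\alpha/\beta$.
- If only the second is nonzero, then $\alpha'/\beta'>\alpha/\beta$.

If the square does not lie in $B$, then by convexity its top or its bottom is missing. The only term that can remain is $-(\alpha-\alpha')_+\Psi_1(\alpha,\beta)$ or $(\beta-\beta')_+\Psi_2(\alpha',\beta')$, respectively. Both are nonpositive. This proves (6). ∎

### 7.2 Proof of Lemma 1

Let $w$ and $\beta$ be as in Proposition 2, given below.

**1. The sampling rule.** Take the $\frac12$-thinning of $O$, and give each remaining point an independent weight from $w$. Replace each point by a Poisson number of copies, with mean equal to its weight. List all the copies in random order and output the first $k$. If there are fewer than $k$, output independent uniform members of $O$ instead, or arbitrary points if $O$ is empty. Property (i) holds by symmetry.

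**2. Discretization.** Replace each $x\in\mathcal X$ by $\lceil N_0\mu(x)\rceil$ *sites*. Occupy each of the $N$ sites independently with probability $p=M/N_0$. As $N_0\to\infty$, the resulting multiset converges in total variation to the Poisson process. We therefore work with the set of occupied sites. We take $N_0$ so large that $M\le Np\le2M$ and all errors that vanish as $N_0\to\infty$ are below $k^{-2}$.

The total weight is a sum of independent variables in $[0,L/16]$. Its mean $t$ satisfies
$$4k=\frac M{32L}\le t\le3\beta M.$$
By Chernoff bounds, the number of copies lies in $[t/4,4t]$ except with probability $e^{-\Omega(k/L)}$.

**3. Extracting an independent part.** Given $\theta$, the occupied set lies among the sites outside $G_\theta$. Its density with respect to the law of $\Pi_p$ on those sites is proportional to $\sigma(\theta\mid O)$, so it is $p$-tolerant.

Put $q=p/(2L^2)$. By Theorem 2 and Pinsker's inequality, we may replace the thinned set by $A\cup\Pi_q$, where $A$ and $\Pi_q$ are independent given $\theta$ and both avoid $G_\theta$. The cost in total variation is at most $(M2^{-L/8})^{1/2}$.

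**4. Creating the floor.** Given $(\theta,A)$, the site weights are now independent. They are zero on $G_\theta$, have law $w$ on $A$, and have law $(1-q)\delta_0+qw$ elsewhere. Replace this last law by the law $w'$ of Proposition 2. The joint law of $\theta$ and the copy counts changes by at most $5Nq2^{-L}+O_L(Nq^2)$. The total error so far is $o(1/k)$.

Every site outside $G_\theta$ now has weight at least $\beta q$, for $N_0$ large. Let $T$ be the total weight, let $P$ be the normalized weights projected to $\mathcal X$, and set $\theta'=\theta$. Given the weights, the randomly ordered copies are an initial segment, of Poisson length, of an i.i.d. sequence from $P$. This length is at least $k$ except with probability $o(1/k)$, which gives the total variation bound.

Finally, if $T>8t$, there are more than $4t$ copies with conditional probability at least $1/2$. Hence $0<T\le8t$ except with probability $o(1/k)$. On that event, for $x\notin G_\theta$,
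$$P(x)\ge\frac{\beta qN_0\,\mu(x)}{24\beta M}=\frac{\mu(x)}{48L^2}.\qquad∎$$

**Proposition 2. (Moment matching, after [11]).** *For each integer $L\ge2$ there are $\beta>0$ and a law $w$ on $[1/(16L),L/16]$, with mean at most $3\beta$, such that the following holds. For all small $q$ there is a law $w'$ on $[\beta q,L/16]$ for which the Poisson mixtures with mixing laws $(1-q)\delta_0+qw$ and $w'$ are within $5q2^{-L}+O_L(q^2)$ in total variation.*

*Proof.* Put $\lambda=L/16$. Let $x_0,\dots,x_L$ be the extremal points of the Chebyshev polynomial $T_L$, rescaled to $[\lambda/L^2,\lambda]$. Lagrange interpolation gives coefficients $v_j$ with $r(0)=\sum_jv_jr(x_j)$ for every polynomial $r$ of degree at most $L$. The $v_j$ sum to one and alternate in sign. Taking $r$ to be the rescaled $T_L$ gives
$$\sum_j|v_j|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\frac12\Big[\Big(\frac{L+1}{L-1}\Big)^L+\Big(\frac{L-1}{L+1}\Big)^L\Big]\le5.$$

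Write $v_j^\pm$ for the positive and negative parts. Let $w$ put mass $\beta v_j^+/x_j$ at $x_j$, where $\beta$ is the normalizing constant. Then $\beta\le\lambda$, and $w$ has mean $\beta\sum v_j^+\le3\beta$. Let $w'$ put mass $q\beta v_j^-/x_j$ at $x_j$, and its remaining mass at $\beta q$.

For a set $S$ of integers, put $f(x)=\Pr(\mathrm{Poisson}(x)\in S)$. Then $|f^{(j)}|\le2^j$. The probabilities of $S$ under the two mixtures differ by
$$q\beta\Big[\sum_jv_j\frac{f(x_j)-f(0)}{x_j}-f'(0)\Big]+O_L(q^2).$$
By Taylor's theorem, $(f(x)-f(0))/x$ is within $2^{L+2}\lambda^{L+1}/(L+2)!$, on $(0,\lambda]$, of a polynomial of degree at most $L$ whose value at zero is $f'(0)$. The first term is therefore at most $5q(2\lambda)^{L+2}/(L+2)!\le5q2^{-L}$ in absolute value. ∎

### 7.3 Proof of Theorem 1

Under $H_1$ some gap is always empty. Under $H_0$, each point can be regarded as a draw from $\mu$ with probability $b$. So for $m\ge CM^*/b$, the sample contains $3M^*$ such draws with probability at least $7/8$. These hit every gap with probability at least $7/8$.

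For the lower bound, take $k=\lfloor M^*/(C\log M^*)\rfloor$ or a large absolute constant, whichever is greater. For large $C$ we have $2M<M^*$. By the definition of $M^*$, there is a finite list of gaps such that $M^*-1$ points miss one of them with probability above $1/2$. The Poisson process $O$ then does so with probability at least $0.49$.

Let $\theta$ index the first listed gap that $O$ misses. If there is none, let $\theta=\bot$, with $G_\bot=\emptyset$. This rule is monotone, and so is the rule that always returns $\bot$. The law of $(X_1,\dots,X_k)$ in Lemma 1 is the same for both rules.

Suppose a test on $k$ points has both errors at most $1/4$. By Lemma 1 for the second rule, it rejects $H_0$ on $(X_1,\dots,X_k)$ with probability at most $1/4+2/k$. By Lemma 1 for the first rule, this probability is at least $\frac34(0.49)-3/k$. These bounds are incompatible for large $k$. ∎

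### 7.4 Proof of Theorem 3

By monotone convergence we may assume that $\mathcal C$ is finite. We may then assume that $\mathcal X$ is finite, by passing to the cells on which all hypotheses are constant. Indeed, the given learner can be simulated by drawing from $\mu$ within each cell.

Let $k$ be the larger of $2m$ and a large absolute constant, and take $L,M$ from Lemma 1. Put $n'=2n\ell$. Then $2/k\le\epsilon$ and $n'\le M/2$, and $b\le1/(96L^2)$ if $C$ is large.

For a subclass $\mathcal D\ni c_0$ and a sample $T$ of $t$ points from $\mu$, define
$$e_t(\mathcal D)=\mathbb E\max\big\{\text{fraction of $T$ on which }c\ne c_0:\ c\in\mathcal D\text{ defined on }T\big\}.$$
Passing to a random subsample shows that $e_t$ is nonincreasing in $t$. Write $e=e_{n'}$.

Draw $W=(W_1,\dots,W_{2n'})$ from $\mu$, and independently a Poisson process $O$ with intensity $M\mu$. Let $\mathcal D'$ consist of the hypotheses in $\mathcal D$ that are defined on $O$ and agree with $c_0$ on the first half of $W$. We show in two steps that
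$$\mathbb E\,e(\mathcal D')\le\tfrac12e(\mathcal D)+13\epsilon\ell.\tag{7}$$
Let $V\subset\{0,1\}^{2n'}$ be the set of labelings of $W$ by hypotheses in $\mathcal D$ that are defined on $W$ and on $O$.

**1. A good learner forces $V$ to be small.** Fix $W$, and let $\Theta$ be the set of hypotheses in $\mathcal D$ defined on $W$. Given $O$, draw $y$ uniformly from $V$. Let $\theta$ be the first member of $\Theta$ that is defined on $O$ and labels $W$ by $y$. Adding a point outside $G_\theta$ only removes competitors of $\theta$, so this rule is monotone.

Apply Lemma 1. On the event (1), the problem
$$\big(\theta',\ \tfrac12P+\tfrac12\mathrm{Unif}(W)\big)$$
belongs to $\mathcal P_b(\mu)$. On this problem the learner mislabels an expected fraction at most $2\epsilon$ of $W$.

Now form positions $Z_1,\dots,Z_{n+m}$ by taking $Z_j$ to be $X_j$ or a uniform member of $W$, according to a fair coin. Label the first $n$ by $\theta$, reading $*$ as $0$, and run the learner. By Lemma 1, it mislabels an expected fraction at most $2\epsilon+2/k\le3\epsilon$ of $W$.

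The positions $Z$ are independent of $y$ given $O$. With entropies in bits, we therefore have
$$\mathbb E_O\log_2|V|=H(y\mid O,Z)\le H(\text{labels}\mid Z)+H(y\mid Z,\text{labels}).$$
A bit that can be guessed with error probability $r$ has conditional entropy at most
$$r\log_2\frac1\epsilon+\log_2\frac1{1-\epsilon}\le r\ell+2\epsilon.$$
Guess $y$ by the learner's output, and guess the $j$th label by $c_0(Z_j)$.

The point $Z_j$ is uniform on $W$ or on $O$, and $\theta$ is defined on both. Also, $|O|\ge n'$ except with probability $\epsilon$. Averaged over $W$, the guess $c_0(Z_j)$ is thus wrong with probability at most $e(\mathcal D)+\epsilon$. We conclude that
$$\mathbb E\log_2|V|\le n\big[(e(\mathcal D)+\epsilon)\ell+2\epsilon\big]+2n'(3\epsilon\ell+2\epsilon).\tag{8}$$

**2. A small $V$ makes the filter accurate.** We use the symmetrization argument of Vapnik and Chervonenkis. Swap each pair $(W_i,W_{n'+i})$ independently with probability $1/2$. A labeling with $j$ disagreements with $c_0$ has all of them in the second half with probability at most $2^{-j}$.

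By a union bound, the largest number of disagreements among labelings in $V$ that are correct on the first half has expectation at most $\log_2|V|+2$. The second half of $W$ is independent of $\mathcal D'$, so
$$\mathbb E\,e(\mathcal D')\le\frac{\mathbb E\log_2|V|+2}{n'}.$$
Together with (8) and $\epsilon\ge1/n$, this gives (7).

Starting from $\mathcal C$, apply (7) $\ell$ times with fresh data. The resulting class $\mathcal D_\ell$ satisfies $\mathbb E\,e(\mathcal D_\ell)\le\epsilon+26\epsilon\ell$. It uses $\ell n'=2n\ell^2$ labels. For large $C$, its $\ell$ Poisson samples fit inside the first $m^*-n'$ unlabeled points, except with probability $\epsilon$.

Choose a worst consistent hypothesis by a rule that ignores the order of the unlabeled sample. Its expected error on that sample equals its expected error on the last $n'$ points. It is defined on those points, and it belongs to $\mathcal D_\ell$ whenever the Poisson samples fit. Hence
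$$\mathcal E(n^*,m^*)\le2\epsilon+26\epsilon\ell\le30\epsilon\ell.\qquad∎$$

### 7.5 Proof of Theorem 4

For the first row, take a grid whose side is a small constant multiple of $\gamma$. With probability at least $1-1/m$, every grid cube inside a cluster contains an unlabeled point. Since $g$ is Lipschitz, every point of the support is then within $\gamma/8$ of an unlabeled point.

The clusters are connected and lie at distance at least $\gamma/\sqrt2$. Joining data points and the test point when they are within $\gamma/2$ therefore recovers the two clusters. Each cluster has mass at least $1/16$, so both contain a labeled point except with probability $2e^{-n/16}$.

We prove the second row in three steps. All $o(1)$ terms are as $n\to\infty$, uniformly in $m\ge n$ and in $\gamma$.

**1. Coarse boundaries.** Let $1/h=\lceil(20n)^{1/d}\rceil$, and divide $[0,1]^{d-1}$ into $D=h^{-(d-1)}$ cubes. Let $\varphi_i(x')$ be half the distance from $x'$ to the complement of the $i$th cube in $\mathbb R^{d-1}$. For $\omega\in\{0,1\}^D$, the function $g_\omega=\frac12+\sum_i\omega_i\varphi_i$ is $\frac12$-Lipschitz. Put
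$$\Delta=m^{-1/d}(\log m)^{-5/2},\qquad U=\bigcup_\omega\{g_\omega\le x_d\le g_\omega+\Delta\}.$$
Then $\Delta=o(h)$ and $\Delta\le|U|\le2\Delta$.

We use Lemma 1 with $\mu$ uniform on $U$ and $k=\lceil m^{1-1/d}\rceil$. The process $O$ has intensity $\lambda=M/|U|=O(m\log^{7/2}m)$, so $\lambda\gamma^d=o(1)$.

**2. Empty gaps exist.** We use a path count as in Lipschitz percolation [16]. Fix $\omega$ and start with $\tilde g=g_\omega$. While some $z\in O$ satisfies $\tilde g(z')<z_d<\tilde g(z')+3\gamma$, replace $\tilde g$ by its maximum with the cone $x'\mapsto z_d-\|x'-z'\|$. Each point is used at most once. So the process ends with a 1-Lipschitz $\tilde g$ that has an empty band of height $3\gamma$ above it.

Each used point has excess $s(z)=z_d-g_\omega(z')>0$. Either it lies less than $3\gamma$ above $g_\omega$, and we call it a root, or it lies less than $3\gamma$ above the cone of an earlier point $y$, its parent. In the second case,
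$$s(z)<s(y)+3\gamma-\|z'-y'\|/2.$$
A chain of $j$ steps from a root thus has total horizontal length at most $6(j+1)\gamma$. The expected number of such chains is at most
$$3\lambda\gamma\,e^{2(j+1)}\Big(3\lambda\gamma\int_{\mathbb R^{d-1}}e^{-\|v\|/(3\gamma)}dv\Big)^j=3e^2\lambda\gamma\,\big(O(\lambda\gamma^d)\big)^j.$$
This is $o(1)$ for $j=\lceil\log m\rceil$. Hence, with probability $1-o(1)$,
$$\tilde g\le g_\omega+3j\gamma\le g_\omega+\Delta-2\gamma.$$

Let $\mathcal G_\omega$ be a finite $\gamma$-net, in the supremum norm, within the set of 1-Lipschitz functions between $g_\omega$ and $g_\omega+\Delta-\gamma$. On the event above, the net point nearest to $\tilde g+\gamma$ has a gap that misses $O$.

**3. The lower bound.** Draw $\omega$ uniformly and independently of $O$. Let $\theta=(\omega,g)$, where $g$ is the first member of $\mathcal G_\omega$ whose gap misses $O$. If there is none, use a symbol $(\omega,\bot)$ with empty gap and boundary $g_\omega$. This rule is monotone. Let $f$ be $0$ below the boundary and $1$ above it.

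Take $P$ from Lemma 1, and put $\zeta=48L^2|U|=o(m^{-1/d})$. With probability $1-o(1)$, the marginal
$$\zeta P+(1-\zeta)\,\mathrm{Unif}(\mathcal X\setminus U)$$
and the labels $f$ form a member of $\mathcal P(\gamma)$. Also with probability $1-o(1)$, at most $k$ of the $n+m$ data points fall in $U$. By Lemma 1, up to $o(1)$ in total variation, we may generate these points from $O$. The positions of all data points are then independent of $\omega$.

Only labels in the slab $\frac12\le x_d\le\frac12+h$ can depend on $\omega$. Their expected number is at most $3nh\le0.15D$. So $\omega$ has conditional entropy at least $0.85D$ bits given the data. The binary entropy of $1/4$ is less than $0.85$, so every estimate of $\omega$ gets at least $D/4$ coordinates wrong on average. For i.i.d. data from some member of $\mathcal P(\gamma)$, it therefore gets at least $D/5$ wrong on average.

Finally, consider the regions
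$$R_i=\{\tfrac12+\Delta<x_d<\tfrac12+\varphi_i(x')\}.$$
They are disjoint, avoid the gap, and have volume of order $h^d$, and $f=1-\omega_i$ on $R_i$. Estimate $1-\omega_i$ by rounding the average of $\hat f$ over $R_i$. Each mistake contributes at least $|R_i|/8$ to $\int(\hat f-f)^2dP$. The risk is thus at least a constant times $Dh^d=h$, which is of order $n^{-1/d}$. ∎

## References

[1] A. Singh, R. Nowak and X. Zhu. Unlabeled data: Now it helps, now it doesn't. *NIPS*, 2008, and the authors' errata.

[2] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 2010.

[3] P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR*, 2007.

[4] M. Azizyan, A. Singh and L. Wasserman. Density-sensitive semisupervised inference. *Annals of Statistics*, 2013.

[5] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.

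[6] M. Darnstädt, H. U. Simon and B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.

[7] S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

[8] A. Ţifrea, G. Yüce, A. Sanyal and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.

[9] O. Goldreich and D. Ron. On sample-based testers. *ACM Transactions on Computation Theory*, 2016.

[10] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[11] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[12] E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.

[13] Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. *RANDOM*, 2025.

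[14] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[15] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] N. Dirr, P. Dondl, G. Grimmett, A. Holroyd and M. Scheutzow. Lipschitz percolation. *Electronic Communications in Probability*, 2010.
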